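# Positivity-Preserving Vector Autoregressions for Large Volatility Matrices Are Close to Multi-Term CAW Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional autoregressive Wishart (CAW) models give positive definite forecasts of $r\times r$ realized covariance matrices with far fewer parameters than a vector autoregression (VAR). We determine what this restriction can cost. The benchmark is any unbiased VAR whose forecasts are always positive semidefinite, and the series is standardized by its mean. We prove that each lag coefficient of such a VAR lies within squared Euclidean distance $3r/2$ of a multi-term (BEKK-type) CAW coefficient, whereas the identity coefficient has squared length $r(r+1)/2$. The order $r$ is sharp. With $K$ terms, the worst ratio of these two quantities tends to $1/(4K)$ as $r$ grows. For conditionally Wishart data with stable dynamics, uniformly summable impulse responses and degrees of freedom above a multiple of $r$, the worst relative increase in mean squared forecast error has exact order $1/K+1/r$. For first-order models of this kind with known mean, we find the minimax forecasting risk from $T$ days up to a factor $\sqrt{\log r}$. A CAW model fitted by convex programming attains it, up to that factor, for all $T\le r^3$.

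*Keywords:* High dimension; Realized covariance matrices; BEKK representation; Positive maps; Wishart distribution

*JEL:* C32, C53, C55

## 1. Introduction

Risk management and portfolio choice require forecasts of covariance matrices. Intraday data provide a realized covariance matrix for each day, so the task becomes one of predicting a time series of positive definite matrices. A model for such a series faces two difficulties.

The first is that the forecast must itself be a covariance matrix. The usual remedy is to let a past matrix $X$ enter only through sums of terms $AXA'$. This is the BEKK form of Engle and Kroner (1995). It underlies the Wishart autoregression of Gouriéroux et al. (2009), the conditional autoregressive Wishart (CAW) model of Golosnoy et al. (2012), and the multi-term recursion of Zhou et al. (2019).

The second is the number of parameters. A vector autoregression (VAR) for the entries of an $r\times r$ matrix has about $r^4/4$ coefficients per lag. Tao et al. (2011) reduce $r$ by extracting factors and then fit a VAR. Shen, Yao and Li (2015) replace this VAR by a CAW model. In two data sets they find that positivity and parsimony cost almost no forecast accuracy, and they expect the saving in parameters to grow with $r$. This raises the question of how much accuracy can be lost when $r$ is large and the true dynamics are not of CAW form.

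Existing results suggest that the loss could be severe. Engle and Kroner regarded their form as covering nearly all linear recursions that preserve positivity. It covers all of them when $r\le2$, but not when $r\ge3$ (Choi, 1975a; Scherrer and Ribarits, 2007; Stelzer, 2008). Measured by volume, the share that it covers tends to zero (Klep et al., 2019; see also Blekherman, 2006, and Szarek et al., 2008).

We show that the form is nevertheless asymptotically complete in the distance that governs mean squared forecast errors. For a series standardized by its mean, the results are as follows.

1. Every lag coefficient of an unbiased, positivity-preserving VAR is within relative squared distance $3/(r+1)$ of a multi-term CAW coefficient. With $K$ terms, the worst relative squared distance has order $1/K+1/r$ and tends to $1/(4K)$. Thus positivity alone reduces the number of relevant parameters from order $r^4$ to order $r^2$, at any fixed accuracy.
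2. For stable conditionally Wishart series with enough degrees of freedom, the relative loss in forecast accuracy vanishes as $K,r\to\infty$. If the impulse responses are uniformly summable, its worst-case order is exactly $1/K+1/r$.
3. For first-order models of the latter kind with known mean, the minimax relative excess risk from $T$ days is $\min\{T^{-1/2}+r^{-1},\,r^2/T\}$, up to $\sqrt{\log r}$. A convex CAW fit attains this for $T\le r^3$. Its risk vanishes once $r\to\infty$ and $T/\log r\to\infty$, whereas the least squares VAR is not even determined before $T$ reaches $r(r+1)/2$.

In related work, Kim et al. (2020) estimate autoregressions for factor volatility matrices of fixed size. On the mathematical side, the dual form of a theorem of Gurvits and Barnum (2002) bounds the squared length of a normalized positive map by order $r^2$. We know of no earlier bound of smaller order for its squared distance to the CAW class.

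Our proof integrates a nonnegative form against the square of a polynomial, an idea found in Lasserre (2011) and related to the tests of Doherty et al. (2004). The new step is to build that polynomial from the optimality conditions of the nearest CAW coefficient. Shortening a sum that is already of CAW form is a familiar problem (Van Loan and Pitsianis, 1993; Lancien and Winter, 2024). The fitting method is the matrix entropy method of Tsuda et al. (2005).

Section 2 describes the models and the estimator. Section 3 states the theory, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Model setup

Let $\mathbb S^r$ be the space of real symmetric $r\times r$ matrices, $r\ge2$, with the semidefinite order $\preceq$. We observe positive definite matrices $\Sigma_t\in\mathbb S^r$ with a common mean $M$. They may refer to assets or to extracted factors. Write $\mathcal F_t$ for the history up to day $t$.

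We replace $\Sigma_t$ by $M^{-1/2}\Sigma_tM^{-1/2}$, so that
$$E\Sigma_t=I,\qquad X_t:=\Sigma_t-I .$$
This preserves the VAR and $K$-term CAW classes below, and it makes forecast errors independent of the choice of base portfolios.

### 2.2. VAR model

A VAR forecast has the form $F_t=\Omega+\sum_{j=1}^q\Phi_j(\Sigma_{t-j})$, where the $\Phi_j$ are linear maps on $\mathbb S^r$. A map $\Phi$ is *positive* if $X\succeq0$ implies $\Phi(X)\succeq0$.

The forecast is positive semidefinite for every history if and only if $\Omega\succeq0$ and every $\Phi_j$ is positive. To see necessity, scale the lagged matrices to zero, or scale one of them to infinity. The condition is automatic when a finite-order VAR is the true conditional mean and the lagged matrices have full support, as they do with Wishart innovations.

We call an unbiased forecast of this kind a *positive VAR*. It can be written as
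$$F_t=I+\sum_{j=1}^q\Phi_j(X_{t-j}),\qquad \Omega=I-\sum_{j=1}^q\Phi_j(I)\succeq0. \tag{1}$$

### 2.3. CAW modeling

A *$K$-term CAW map* is a map
$$\Psi(X)=\sum_{k=1}^KA_kXA_k',\qquad A_k\in\mathbb R^{r\times r}. \tag{2}$$
We write $K=\infty$ when the number of terms is unrestricted. A $K$-term CAW$(p,q)$ forecast is
$$F_t=\Omega+\sum_{i=1}^p\Xi_i(F_{t-i})+\sum_{j=1}^q\Psi_j(\Sigma_{t-j}), \tag{3}$$
where all the maps have the form (2), and $\Omega$ and the starting values are positive semidefinite. The model of Golosnoy et al. (2012) has $K=1$. Shen, Yao and Li (2015) further take the coefficients to be diagonal in their applications.

### 2.4. Estimation

Following Choi (1975b), represent (2) by $G=\sum_k\operatorname{vec}(A_k)\operatorname{vec}(A_k)'$. If $G^{ij}$ are its $r\times r$ blocks, then $\Psi(X)=\sum_{i,j}X_{ij}G^{ij}$ and $\operatorname{tr}G=\operatorname{tr}\Psi(I)$. Every $G\succeq0$ arises in this way, so $r^2$ terms always suffice.

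The unbiased CAW$(0,q)$ forecasts $I+\sum_j\Psi_j(X_{t-j})$ are therefore indexed by the convex set
$$\mathcal K=\Big\{\rho=r^{-1}\operatorname{diag}(\Omega,G_1,\dots,G_q)\succeq0:\ \Omega+\sum_j\Psi_j(I)=I\Big\},$$
whose elements have trace one. For $t=T+1,\dots,2T$, let $\hat F_t$ be the forecast indexed by
$$\hat\rho_t=\arg\min_{\rho\in\mathcal K}\Big\{\sum_{s=T+1}^{t-1}\operatorname{tr}(g_s\rho)+\lambda\operatorname{tr}(\rho\log\rho)\Big\}. \tag{4}$$
Here
$$g_s=2r\operatorname{diag}\big(0,\ X_{s-1}\otimes(\hat F_s-\Sigma_s),\ \dots,\ X_{s-q}\otimes(\hat F_s-\Sigma_s)\big)$$
is the gradient of the squared Frobenius error on day $s$. Problem (4) is convex. The entropy term has infinite slope at the boundary, so $\hat\rho_t$, and hence $\hat F_t$, is positive definite.

## 3. Asymptotic theory

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For a linear map $\Phi$ on $\mathbb S^r$, let $\|\Phi\|_{op}$ and $\|\Phi\|_{HS}$ be the spectral and Frobenius norms of its coefficient matrix in an orthonormal basis, and let $\Phi^*$ be its adjoint. The identity map has squared $HS$ norm $r(r+1)/2$. For $B\succeq0$ put
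$$\beta(B)=(\operatorname{tr}B\cdot\operatorname{tr}B^3)^{1/2},\qquad\text{so that}\quad \operatorname{tr}B^2\le\beta(B)\le r\|B\|_2^2 .$$

The main result involves no probability.

**Theorem 1.** *Let $\Phi$ be a positive map on $\mathbb S^r$, and let $B=\Phi(I)$.*

*(a) There is a CAW map $\Psi$ with $\Psi(I)=B$ and*
$$\|\Phi-\Psi\|_{HS}^2\le\tfrac32\beta(B).$$

*(b) For every $K$ there is a $K$-term CAW map $\Psi$ with $\Psi(I)\preceq B$ and*
$$\|\Phi-\Psi\|_{HS}\le\frac{\operatorname{tr}B}{\sqrt{8K}}+2\beta(B)^{1/2}.$$

*(c) Define*
$$\delta(r,K)=\sup_\Phi\inf_\Psi\frac{\|\Phi-\Psi\|_{HS}^2}{r(r+1)/2},$$
*over positive $\Phi$ and $K$-term CAW maps $\Psi$ with $\Phi(I),\Psi(I)\preceq I$. There are absolute constants $c,C>0$ such that, for $r\ge3$ and $1\le K\le\infty$,*
$$c\Big(\frac1K+\frac1r\Big)\le\delta(r,K)\le C\Big(\frac1K+\frac1r\Big).$$
*Moreover, $\delta(r,\infty)\le 3/(r+1)$ and $\lim_{r\to\infty}\delta(r,K)=1/(4K)$.*

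The first consequence for forecasting needs only second moments.

**Theorem 2.** *Suppose that $\operatorname{Var}\{\operatorname{tr}(H\Sigma_t)\}\le v\|H\|_F^2$ for all $t$ and all $H\in\mathbb S^r$. Let $F_t$ be a positive VAR of order $q\le\infty$ with $s=\sum_j\|\Phi_j(I)\|_2<\infty$.*

*(a) Some CAW$(0,q)$ forecast $\tilde F_t$ with the same intercept satisfies*
$$E\|F_t-\tilde F_t\|_F^2\le\tfrac32s^2rv .$$
*For this part, the variance bound is needed only when $\operatorname{tr}H=0$.*

*(b) Some $K$-term CAW$(0,q)$ forecast satisfies*
$$E\|F_t-\tilde F_t\|_F^2\le s^2v\big(r/\sqrt{8K}+2\sqrt r\big)^2 .$$

**Remark 1.** Suppose that $q=1$ and that $F_t$ is the best linear predictor from one lag. Then (a) bounds the loss in $R^2$ by $\frac32rv/E\|X_t\|_F^2$. This is small when the series moves in many more than $r$ directions, and it equals $3/(r+1)$ for isotropic fluctuations. Fluctuations along $I$, such as a common volatility level, do not enter $v$ in part (a).

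For sharp results we use the following conditions.

**(A1)** We have $\Sigma_t=I$ for $t\le0$. For $t\ge1$, the law of $\Sigma_t$ given $\mathcal F_{t-1}$ is Wishart $\mathcal W_r(\nu,S_t/\nu)$. Here $\nu$ is an integer and $S_t=I+\sum_{j=1}^q\Phi_j(X_{t-j})$ is a positive VAR of finite order.

**(A2)** For some $a\in(0,1)$, $\sum_j\Phi_j(I)\preceq aI$. Also $\nu\ge C_0r$, where $C_0=C_0(a,q)\ge2$ is fixed in Lemma 3.

**(A3)** The impulse responses $\Pi_0=\mathrm{id}$ and $\Pi_k=\sum_{j\le\min(k,q)}\Phi_j\Pi_{k-j}$ satisfy $\sum_{k\ge0}\|\Pi_k\|_{op}\le\kappa$, where $\kappa\ge2$.

Condition (A2) says that the intercept accounts for a fixed share of the mean, and it ensures fourth moments. Condition (A3) excludes, for example, one variance driving all the others. From now on, $c$ and $C$ are positive constants depending only on $a$, $q$ and, when (A3) is assumed, $\kappa$.

Put $\varepsilon_t=\Sigma_t-S_t$ and $\sigma^2=r(r+1)/\nu$. The mean squared error of an $\mathcal F_{t-1}$-measurable forecast $F_t$ is $E\|\varepsilon_t\|_F^2+E\|F_t-S_t\|_F^2$. Lemma 3 shows that the first term lies between $\sigma^2$ and $4\sigma^2$. We therefore measure relative excess error by
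$$\mathcal L_t(F)=\sigma^{-2}E\|F_t-S_t\|_F^2,\qquad \mathcal R_T(F)=\frac1T\sum_{t=T+1}^{2T}\mathcal L_t(F).$$

**Theorem 3.** *Let $1\le K\le\infty$ and $\eta=1/K+1/r$.*

*(a) Under (A1) and (A2), some $K$-term CAW$(0,q)$ forecast has $\mathcal L_t\le C\sqrt\eta$ for all $t\ge1$. If (A3) also holds, then $\mathcal L_t\le C\eta$.*

*(b) For $r\ge6$ there is a first-order model satisfying (A1)–(A3) in which every $K$-term forecast (3), with fixed coefficients and of any orders, has $\mathcal L_t\ge c\eta$ for all $t\ge2$.*

*(c) Under (A1)–(A3), some CAW$(0,q)$ forecast with an unrestricted number of terms satisfies, for all $t\ge1$,*
$$E\|F_t-S_t\|_2^2\le Cr^{-1/3}(\log r)^4\,E\|\varepsilon_t\|_2^2 .$$

**Theorem 4.** *Let $\hat F$ be given by (4) with $\lambda=\sigma^2\sqrt{T/\log r}$.*

*(a) Under (A1)–(A3),*
$$\mathcal R_T(\hat F)\le C\Big(\sqrt{\frac{\log r}{T}}+\frac1r\Big).$$
*Without (A3), the same holds with $r^{-1/2}$ in place of $1/r$.*

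*(b) Suppose that the data are instead standardized by the average of the first $T$ matrices, and the forecasts are transformed back. Then (a) holds with the expectations restricted to an event of probability at least $1-C(\log r)/T$.*

*(c) Let $q=1$ and $r\ge6$. Take the infimum over all forecasting rules, and the supremum over all models satisfying (A1)–(A3) with given $a,\kappa,\nu$. Then*
$$c\min\Big\{\frac1{\sqrt T}+\frac1r,\ \frac{r^2}T\Big\}\le\inf\sup\mathcal R_T\le C\min\Big\{\sqrt{\frac{\log r}T}+\frac1r,\ \frac{r^2}T\Big\}.$$

**Remark 2.** Up to the logarithm, the minimax risk is $T^{-1/2}$ until $T=r^2$. It then stays at $1/r$ until $T=r^3$, and equals $r^2/T$ afterwards. Only in the last range can leaving the CAW class improve the worst-case order.

**Remark 3.** The diagonal restriction is different. The proof of Theorem 3(b) gives a model in which every diagonal CAW forecast has $\mathcal L_t\ge c$, for any $K$ and any $r\ge6$. Diagonality is thus a real assumption about spillovers.

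## 4. Conclusions

In high dimension, a linear recursion that preserves positivity is close to a short sum of terms $AXA'$. Under (A1)–(A3), imposing this form with $K$ terms costs a share of order $1/K+1/r$ of the forecast error in the worst case. In first-order models with $T\le r^3$, no method improves the worst-case order of a convex CAW fit by more than $\sqrt{\log r}$. This gives a general reason to expect, for large matrices, the kind of performance that Shen, Yao and Li (2015) observed.

The bounds say little for three or four factors. They also do not cover a VAR that violates positivity, such as a linear approximation to nonlinear dynamics may do. We do not claim that the exponents without (A3), or in the spectral norm, are sharp. Whether the logarithm in Theorem 4 can be removed remains open.

## Appendix A. Proof of theorems

Let $e_i$ be the coordinate vectors. For a linear map $\Phi$, put $\Phi^{ij}=\Phi\{(e_ie_j'+e_je_i')/2\}$, and let $[\Phi]$ be the symmetric matrix with blocks $\Phi^{ij}$. Then
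$$\|\Phi\|_{HS}^2=\|[\Phi]\|_F^2=\operatorname{tr}V(\Phi),\qquad V(\Phi):=\sum_{i,j}(\Phi^{ij})^2 .$$
For a block matrix $G$, let $G^\tau$ have blocks $(G^\tau)^{ij}=G^{ji}$. The operation $\tau$ is a self-adjoint isometry for the Frobenius inner product.

If $G\succeq0$ represents $\Psi$ as in Section 2.4, then $[\Psi]=(G+G^\tau)/2$, $\Psi(I)=\sum_iG^{ii}$, and
$$\pm G^\tau\preceq I\otimes\Psi(I). \tag{A.1}$$
Indeed, take a vector $u$ with blocks $u_i$, and put $m_{kij}=u_i'A_ke_j$. Then
$$|u'G^\tau u|=\Big|\sum_{k,i,j} m_{kij}m_{kji}\Big|\le\sum_{k,i,j} m_{kij}^2=\sum_iu_i'\Psi(I)u_i .$$

**Proof of Theorem 1(a).** We may assume $B\succ0$. Otherwise, add a small multiple of the identity map to $\Phi$ and pass to a limit, using the bound on $\operatorname{tr}G$.

*Step 1: the nearest CAW map.* Minimize $\frac12\|(G+G^\tau)/2-[\Phi]\|_F^2$ over the compact set $\{G\succeq0:\sum_iG^{ii}=B\}$. Let $\Psi(X)=\sum_kA_kXA_k'$ correspond to a minimizer $G$, and put
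$$D=\Psi-\Phi,\qquad\Delta=[D],\qquad V=V(D).$$
Note that $\sum_iD^{ii}=D(I)=0$.

The gradient of the objective at $G$ is $\Delta$, and $I\otimes B/r$ is strictly feasible. The Karush–Kuhn–Tucker conditions therefore give $Y\in\mathbb S^r$ with
$$Z:=\Delta+I\otimes Y\succeq0,\qquad \operatorname{tr}(ZG)=0 .$$
Hence $Z\operatorname{vec}(A_k)=0$, that is,
$$\sum_jD^{ij}A_ke_j=-YA_ke_i\qquad\text{for all }i,k. \tag{A.2}$$

*Step 2: a test polynomial.* Let $x\sim N(0,I_r)$. Write $\Phi_x,\Psi_x,D_x$ for the values of the three maps at $xx'$, and define
$$U_x=D_x+2Y .$$
The Hermite polynomials $h_{ijl}=x_ix_jx_l-\delta_{ij}x_l-\delta_{il}x_j-\delta_{jl}x_i$ are orthogonal to all linear functions of $x$. By Wick's formula, $E(\sum c_{ijl}h_{ijl})^2\le6\sum c_{ijl}^2$ for any array $c$. Using $\sum_iD^{ii}=0$ and then (A.2),
$$U_xA_kx=\sum_{i,j,l}h_{ijl}D^{ij}A_ke_l+2\sum_ix_i\sum_jD^{ij}A_ke_j+2YA_kx=\sum_{i,j,l}h_{ijl}D^{ij}A_ke_l .$$
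Since $\Psi_x=\sum_k(A_kx)(A_kx)'$, it follows that
$$E(U_x\Psi_x)=0,\qquad E\operatorname{tr}(U_x\Psi_xU_x)\le6\sum_{k,i,j}\|D^{ij}A_k\|_F^2=6\operatorname{tr}(BV). \tag{A.3}$$

Next, $D_x=\sum_{i,j}(x_ix_j-\delta_{ij})D^{ij}$. Wick's formula and the symmetry $D^{ij}=D^{ji}$ give
$$ED_x=0,\qquad ED_x^2=2V,\qquad E\operatorname{tr}D_x^3=8\sum_{i,j,l}\operatorname{tr}(D^{ij}D^{jl}D^{li})=8\operatorname{tr}\Delta^3 .$$
Also $\operatorname{tr}(YV)=\operatorname{tr}\{(I\otimes Y)\Delta^2\}$. Therefore
$$E(U_xD_x)=2V,\qquad E\operatorname{tr}(U_xD_xU_x)=8\operatorname{tr}\Delta^3+8\operatorname{tr}(YV)=8\operatorname{tr}(\Delta Z\Delta)\ge0. \tag{A.4}$$

*Step 3: positivity.* Since $\Phi_x=\Psi_x-D_x$, (A.3) and (A.4) give
$$E\Phi_x=B,\qquad E(U_x\Phi_x)=-2V,\qquad E\operatorname{tr}(U_x\Phi_xU_x)\le6\operatorname{tr}(BV).$$
Put $w=\operatorname{tr}(VB^{-1}V)$. Because $\Phi_x\succeq0$,
$$0\le E\operatorname{tr}\{(U_x+2B^{-1}V)'\Phi_x(U_x+2B^{-1}V)\}\le6\operatorname{tr}(BV)-8w+4w .$$
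By the Cauchy–Schwarz inequality, $\operatorname{tr}(BV)\le(w\operatorname{tr}B^3)^{1/2}$. Thus $w^{1/2}\le\frac32(\operatorname{tr}B^3)^{1/2}$. A second application yields
$$\|D\|_{HS}^2=\operatorname{tr}V\le(w\operatorname{tr}B)^{1/2}\le\tfrac32\beta(B).\qquad\square$$

**Proof of Theorem 1(b).** Take the $A_k$ from the spectral decomposition of $G$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ sum to $\operatorname{tr}B$. Keep the first $K$ terms, and let $\Psi_0$, represented by $G_0$, be the discarded part. Then $0\preceq\Psi_0(I)\preceq B$, and
$$\|G_0\|_F^2=\sum_{k>K}\lambda_k^2\le\lambda_K(\operatorname{tr}B-K\lambda_K)\le\frac{(\operatorname{tr}B)^2}{4K}.$$
By (A.1), $\operatorname{tr}(G_0G_0^\tau)\le\operatorname{tr}\{\Psi_0(I)^2\}\le\beta(B)$. Hence
$$\|\Psi_0\|_{HS}^2=\tfrac12\|G_0\|_F^2+\tfrac12\operatorname{tr}(G_0G_0^\tau)\le\frac{(\operatorname{tr}B)^2}{8K}+\tfrac12\beta(B).$$
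Combine this with (a), noting that $\sqrt{3/2}+\sqrt{1/2}<2$. $\square$

The lower bounds rest on the following examples.

**Lemma 1.** *Let $m\ge3$, $1\le K\le\infty$ and $b\ge1$. There is a positive map $\Theta$ on $\mathbb S^m$ with $\Theta(I),\Theta^*(I)\preceq I$ such that*
$$\|\Theta-\Psi\|_{HS}^2\ge c_bm^2(1/K+1/m)$$
*for every $K$-term CAW map $\Psi$ with $\operatorname{tr}\Psi(I)\le bm$. Here $c_b>0$ depends only on $b$.*

*Proof.* Suppose first that $K\le m/\{8(1+b)\}$. Let $J$ be the cyclic shift matrix, and put
$$\Theta(X)=\frac1{2K}\sum_{k=1}^{2K}J^kX(J^k)'.$$
The vectors $\operatorname{vec}(J^k)$ are orthogonal. So the matrix $G$ of $\Theta$ is $m/(2K)$ times a projection of rank $2K$.

The matrix $G_1$ of $\Psi$ has rank at most $K$. Hence there is a projection $P$ of rank $K$ with $P\preceq(2K/m)G$ and $G_1P=0$. Applying (A.1) to $P$ gives $\|P^\tau\|_2\le2K/m$. For $Q=(P+P^\tau)/2$ we obtain
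$$\operatorname{tr}\{([\Theta]-[\Psi])Q\}=\operatorname{tr}\{(G-G_1)Q\}\ge\frac m4-K(1+b),\qquad\|Q\|_F^2\le\frac K2+\frac{K^2}m .$$
Consequently,
$$\|\Theta-\Psi\|_{HS}^2\ge\frac{\{m/4-K(1+b)\}^2}{K/2+K^2/m}\ge\frac{m^2}{64K}. \tag{A.5}$$

For larger $K$, a lower bound of order $m$ suffices. Choi (1975a) constructed a positive map $\Theta_0$ on $\mathbb S^3$ that is not a CAW map. Scale it so that $\Theta_0(I),\Theta_0^*(I)\preceq I$. The cone of CAW maps is closed, because $\operatorname{tr}G=\operatorname{tr}\Psi(I)$. So $\Theta_0$ is at some distance $d_0>0$ from it.

Let $\Theta$ apply $\Theta_0$ to each of $\lfloor m/3\rfloor$ disjoint diagonal blocks and set all other entries to zero. Restricting the input and output of a CAW map to one block gives a CAW map. Thus $\|\Theta-\Psi\|_{HS}^2\ge\lfloor m/3\rfloor d_0^2$. $\square$

**Proof of Theorem 1(c).** Parts (a) and (b) give the upper bounds, including $\limsup_r\delta(r,K)\le1/(4K)$. Lemma 1 with $m=r$ and $b=1$ gives the lower bound. For fixed finite $K$, the middle expression in (A.5) is asymptotic to $r^2/(8K)$, which gives the limit. $\square$

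**Proof of Theor 2.** Let $(H_\alpha)$ be an orthonormal basis of $\mathbb S^r$. For any linear map $D$,
$$E\|D(X_t)\|_F^2=\sum_\alpha\operatorname{Var}\big[\operatorname{tr}\{D^*(H_\alpha)\Sigma_t\}\big]\le v\|D\|_{HS}^2. \tag{A.6}$$
If $D(I)=0$, every $D^*(H_\alpha)$ has trace zero.

Apply Theorem 1 to each $\Phi_j$, and put $\tilde F_t=I+\sum_j\Psi_j(X_{t-j})$. Its intercept equals $\Omega$ in (a) and dominates $\Omega$ in (b). Both bounds follow from (A.6) and Minkowski's inequality over the lags. $\square$

Theorem 3 requires three more lemmas.

**Lemma 2.** *Let $\Phi$ be positive. Then $\|\Phi(H)\|_2\le\|\Phi(I)\|_2\|H\|_2$. If $\Phi(I)\preceq I$ and $\Phi^*(I)\preceq R$ with $R\succ0$, then*
$$\|\Phi(H)\|_F\le\|R^{1/4}HR^{1/4}\|_F .$$

*Proof.* These facts are standard. The first follows from $\pm H\preceq\|H\|_2I$.

For the second, put $\Theta(H)=\Phi(R^{-1/4}HR^{-1/4})$. The self-adjoint map $\Theta^*\Theta$ is positive and satisfies $\Theta^*\Theta(R^{1/2})\preceq R^{1/2}$. Let $H$ be an eigenvector with eigenvalue $\mu$, scaled so that $\pm H\preceq R^{1/2}$. Then $\pm\mu^kH\preceq R^{1/2}$ for every $k$, so $\mu\le1$. $\square$

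**Lemma 3.** *For a suitable $C_0(a,q)$, conditions (A1) and (A2) imply, for all $t\ge1$,*
$$S_t\succeq(1-a)I,\qquad E\|S_t\|_2^4\le16,\qquad E\|\varepsilon_t\|_2^4+E\|X_t\|_2^4\le C(r/\nu)^2,$$
*and $\sigma^2\le E\|\varepsilon_t\|_F^2\le4\sigma^2$. For every fixed linear map $D$,*
$$E\|D(X_t)\|_F^2\le\frac8\nu\sum_{k\ge0}\|D\Pi_k\|_{HS}^2. \tag{A.7}$$

*Proof.* The first claim holds because $S_t\succeq\Omega$. Set $\varepsilon_t=0$ for $t\le0$, so that $X_t=\sum_{k\ge0}\Pi_k(\varepsilon_{t-k})$. The maps $\Pi_k$ are positive, and induction gives $\Pi_k(I)\preceq a^{k/q}I$. Put $h=\sum_{k\ge1}a^{k/q}$.

We can write $\varepsilon_t=S_t^{1/2}(W_t-I)S_t^{1/2}$, where $W_t\sim\mathcal W_r(\nu,I/\nu)$ is independent of the past. For $\nu\ge r$,
$$w_0:=(E\|W_t-I\|_2^4)^{1/4}\le C_1\sqrt{r/\nu}$$
with an absolute constant $C_1$ (Vershynin, 2018, Theorem 4.6.1). Choose $C_0\ge2$ so that $hw_0\le1/2$. By Lemma 2,
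$$(E\|S_t\|_2^4)^{1/4}\le1+hw_0\max_{s<t}(E\|S_s\|_2^4)^{1/4}.$$
Induction bounds the left side by 2, and the other fourth moment bounds follow.

The Wishart covariance formula gives
$$\operatorname{Var}\{\operatorname{tr}(H\varepsilon_t)\mid\mathcal F_{t-1}\}=\frac2\nu\operatorname{tr}(HS_tHS_t),\qquad E\|\varepsilon_t\|_F^2=\frac{E\{\operatorname{tr}S_t^2+(\operatorname{tr}S_t)^2\}}\nu. \tag{A.8}$$
Since $ES_t=I$ and $E\|S_t\|_2^2\le4$, the last quantity lies in $[\sigma^2,4\sigma^2]$. Finally, the $\varepsilon_t$ are uncorrelated, so the calculation in (A.6) gives (A.7). $\square$

**Lemma 4.** *Let $\Phi,\Psi,\Lambda$ be positive maps whose values at $I$ are at most $I$. Suppose that $D=\Phi-\Psi$ satisfies $\|D\|_{HS}^2\le8\eta r^2$, where $1/r\le\eta\le2$. Then*
$$\|D\Lambda\|_{HS}^2\le C\sqrt\eta\,r^2 .$$

*Proof.* Put $R=I+\Phi^*(I)+\Psi^*(I)$, so that $\operatorname{tr}R\le3r$. The positive map $\tilde\Lambda=R^{1/4}\Lambda(\cdot)R^{1/4}$ has $B:=\tilde\Lambda(I)\preceq R^{1/2}$. Hence
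$$\operatorname{tr}B\le\sqrt3\,r,\qquad \operatorname{tr}B^3\le(3r)^{3/2},\qquad\beta(B)\le3r^{5/4}.$$

Let $\tilde\Lambda_L$ be its $L$-term approximation from Theorem 1(b), and put $\Lambda_L=R^{-1/4}\tilde\Lambda_L(\cdot)R^{-1/4}$. Since $\Lambda_L(I)\preceq I$, each of its $L$ coefficient matrices has spectral norm at most one. Thus $\Lambda_L^*(I)\preceq LI$, and $\|\Lambda_L\|_{op}^2\le L$ by Lemma 2.

Applying Lemma 2 also to $\Phi$ and $\Psi$ gives
$$\|D\Lambda\|_{HS}\le\sqrt L\,\|D\|_{HS}+2\|\tilde\Lambda-\tilde\Lambda_L\|_{HS}.$$
The square of the right side is at most $C(L\eta r^2+r^2/L+r^{5/4})$. Take $L=\lceil\eta^{-1/2}\rceil$. $\square$

**Proof of Theorem 3.** (a) Choose $\Psi_j$ by Theorem 1(b), or by Theorem 1(a) if $K=\infty$. Then $D_j=\Phi_j-\Psi_j$ has $\|D_j\|_{HS}^2\le8\eta r^2$.

Under (A3), $\sum_k\|D_j\Pi_k\|_{HS}^2\le8\kappa^2\eta r^2$. Without (A3), Lemma 4 with $\Lambda=a^{-k/q}\Pi_k$ bounds the same sum by $C\sqrt\eta\,r^2$. Now use (A.7) and sum over the $q$ lags.

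(b) Let $m=\lfloor r/2\rfloor$, and let $X^{(1)}$ denote the leading $m\times m$ block of $X$. Take a positive map $\Theta$ on $\mathbb S^m$ with $\Theta(I),\Theta^*(I)\preceq I$. Consider the model
$$S_t=\operatorname{diag}\big(I_m,\ I_m+a\Theta(X^{(1)}_{t-1}),\ I_{r-2m}\big). \tag{A.9}$$
Its lag map has square zero and, by Lemma 2, operator norm at most $a$. So (A1)–(A3) hold.

Write $\Sigma_t=\nu^{-1}\sum_{l=1}^\nu z_{tl}z_{tl}'$ with conditionally independent $z_{tl}\sim N(0,S_t)$. Let $\xi_t$ collect the first $m$ coordinates of these vectors. Then $\xi_t$ is standard normal, and it is independent of the past and the other coordinates of day $t$. It follows that $X_t^{(1)}$ has covariance operator $(2/\nu)\,\mathrm{id}$. It is also uncorrelated with the past and with all other entries of $\Sigma_t$.

A forecast (3) equals $\Psi_1(\Sigma_{t-1})$ plus a positive semidefinite $\mathcal F_{t-2}$-measurable matrix. Let $\Psi^c$ be the restriction of $\Psi_1$ to inputs in the first block and outputs in the second. This is a $K$-term CAW map on $\mathbb S^m$. By orthogonality, for $t\ge2$,
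$$E\|F_t-S_t\|_F^2\ge\frac2\nu\|\Psi^c-a\Theta\|_{HS}^2. \tag{A.10}$$

We may assume $\mathcal L_t\le1$. Then $\|EF_t-I\|_F^2\le\sigma^2\le r$, and so
$$\operatorname{tr}\Psi^c(I)\le\operatorname{tr}EF_t\le2r\le6m .$$
Choose $\Theta$ by Lemma 1 with $b=6/a$, and apply that lemma to $\Psi^c/a$. This proves (b).

For diagonal coefficients, $\Psi^c=0$. Taking $\Theta=\mathrm{id}$ in (A.10) then proves Remark 3.

(c) We first show that every positive $\Phi$ with $\Phi(I)\preceq I$ admits a CAW map $\Psi$ with
$$\Psi(I)=\Phi(I),\qquad V(\Phi-\Psi)\preceq6r^{2/3}I. \tag{A.11}$$
The function $\operatorname{tr}\{RV(\Phi-\Psi)\}$ is convex in $\Psi$ and linear in $R$. By the minimax theorem, it suffices to make it at most $6r^{2/3}$ for each fixed $R\succeq0$ of trace one.

Put $N=R+r^{-1/3}I$. Then $\operatorname{tr}N\le2r^{2/3}$ and $\operatorname{tr}N^3\le8$. Apply Theorem 1(a) to $N^{1/2}\Phi(\cdot)N^{1/2}$ and transform back. With $D=\Phi-\Psi$, this gives
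$$r^{-1/3}\operatorname{tr}\{RV(D)\}\le\sum_{i,j}\operatorname{tr}(ND^{ij}ND^{ij})\le\tfrac32\beta(N)\le6r^{1/3},$$
which proves (A.11).

Next we use an inequality of Tropp (2016). For independent centered $Y_l\in\mathbb S^r$,
$$E\Big\|\sum_lY_l\Big\|_2^2\le C\log r\,\Big\|\sum_lEY_l^2\Big\|_2+C(\log r)^2E\max_l\|Y_l\|_2^2 .$$
Take $Y_l=\Lambda(x_lx_l'-I)$ for $l\le\nu$, with $\Lambda$ linear and the $x_l$ independent standard normal. Then $EY_l^2=2V(\Lambda)$.

For a quadratic polynomial in normal variables, the $L^p$ norm is at most $p-1$ times the $L^2$ norm when $p\ge2$ (Janson, 1997, Theorem 5.10). Applying this entrywise with $p=2+\log\nu$ gives
$$E\max_l\|Y_l\|_F^2\le C(\log\nu)^2r\|V(\Lambda)\|_2 .$$
As $(\log\nu)^2r/\nu\le C(\log r)^2$ for $\nu\ge r$, we get
$$E\|\Lambda(W_t-I)\|_2^2\le C(\log r)^4\|V(\Lambda)\|_2/\nu. \tag{A.12}$$

Choose each $\Psi_j$ by (A.11), and put $D_j=\Phi_j-\Psi_j$. The quantity $u'V(\Lambda)u$ is the squared $HS$ norm of the map $H\mapsto\Lambda(H)u$. So for $\Lambda=D_j\Pi_k(S_t^{1/2}\cdot S_t^{1/2})$,
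$$V(\Lambda)\preceq\|\Pi_k\|_{op}^2\|S_t\|_2^2\,V(D_j).$$
Apply (A.12) conditionally on the past, and sum over $j$ and $k$ by Minkowski's inequality. This yields
$$E\|F_t-S_t\|_2^2\le Cr^{2/3}(\log r)^4/\nu .$$
Finally, $E\|\varepsilon_t\|_2^2\ge\sigma^2/r\ge r/\nu$. $\square$

**Proof of Theorem 4.** (a) On $\mathcal K$, the function $\operatorname{tr}(\rho\log\rho)$ is 1-strongly convex in the trace norm and varies by at most $\log(r+qr^2)$. The regret bound for regularized leaders (Shalev-Shwartz, 2012, Theorem 2.11) therefore gives, for every data sequence and every $\rho\in\mathcal K$,
$$\sum_{t=T+1}^{2T}\operatorname{tr}\{g_t(\hat\rho_t-\rho)\}\le\lambda\log(r+qr^2)+\frac1\lambda\sum_{t=T+1}^{2T}\|g_t\|_2^2. \tag{A.13}$$
By convexity, the left side dominates $\sum_t(\|\hat F_t-\Sigma_t\|_F^2-\|F_t-\Sigma_t\|_F^2)$, where $F$ is indexed by $\rho$.

Positivity gives $\|\hat F_t-I\|_2\le\max_{1\le j\le q}\|X_{t-j}\|_2$. Hence
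$$\|g_t\|_2\le4r\max_{0\le j\le q}\|X_{t-j}\|_2^2,$$
and $E\|g_t\|_2^2\le C\sigma^4$ by Lemma 3. Taking expectations in (A.13), we find
$$\mathcal R_T(\hat F)\le\mathcal R_T(F)+C\sqrt{(\log r)/T}.$$
Take $F$ from Theorem 3(a).

(b) Procedure (4) is equivariant under orthogonal changes of basis. We may therefore work in coordinates in which the true mean is $I$. Let $\hat M$ be the average of the first $T$ matrices.

For $p\ge2$, the Schatten $p$-norm satisfies
$$\|N+H\|^2+\|N-H\|^2\le2\|N\|^2+2(p-1)\|H\|^2$$
(Ball et al., 1994). With $p=2+\log r$ and Jensen's inequality, this implies
$$E\Big\|\sum_t\varepsilon_t\Big\|_2^2\le C\log r\sum_tE\|\varepsilon_t\|_2^2 .$$
The moving average representation in Lemma 3 then gives
$$E\|\hat M-I\|_2^2\le C\frac r\nu\min\Big(1,\frac{\log r}T\Big). \tag{A.14}$$
So the event $\mathcal E=\{\|\hat M-I\|_2\le(1-a)/2\}$, which belongs to $\mathcal F_T$, has the required probability.

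On $\mathcal E$, the two standardized norms are equivalent. Also, the maps from Theorem 3(a) satisfy $\sum_j\Psi_j(\hat M)\preceq\hat M$. Hence $\hat M+\sum_j\Psi_j(\Sigma_{t-j}-\hat M)$ is an admissible comparison forecast. It differs from the earlier one by at most $2\sqrt r\,\|\hat M-I\|_2$ in Frobenius norm.

Multiply (A.13) by the indicator of $\mathcal E$ and repeat the proof of (a). The gradient bound remains valid because $E\|\hat M-I\|_2^4\le C(r/\nu)^2$. By (A.14), the additional relative error is at most $C\sqrt{(\log r)/T}$.

(c) *Upper bound.* In view of (a), we need only a forecast with risk at most $Cr^2/T$. A standard stochastic gradient fit of the VAR provides one.

Put $\hat\Phi_2=\hat\Phi_3=0$, and forecast $\Sigma_t$ by $I+\hat\Phi_t(X_{t-1})$. Let $\mu=2(1-a)^2/\nu$ and $\gamma_t=2/\{\mu(t+2)\}$. Define $\hat\Phi_{t+2}$ as the $HS$ projection of
$$H\mapsto\hat\Phi_t(H)+\gamma_t\{X_t-\hat\Phi_t(X_{t-1})\}\operatorname{tr}(X_{t-1}H)$$
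onto the ball $\{\|\cdot\|_{op}\le\kappa\}$. This ball contains the true map $\Phi$. Write
$$d_t=E\|\hat\Phi_t-\Phi\|_{HS}^2,\qquad f_t=E\|(\hat\Phi_t-\Phi)(X_{t-1})\|_F^2 .$$

As $\hat\Phi_t$ is $\mathcal F_{t-2}$-measurable, (A.8) gives $f_t\ge\mu d_t$. Expanding the square and using Lemma 3,
$$d_{t+2}\le d_t-2\gamma_tf_t+C\gamma_t^2\sigma^4\le\frac{t-2}{t+2}\,d_t+\frac{Cr^4}{(t+2)^2}.$$
Induction gives $d_t\le Cr^4/t$. Summing the first inequality over $T<t\le2T$ then gives $\sum_tf_t\le C\mu r^4\le C\sigma^2r^2$, as required.

*Lower bound.* We use the models (A.9) and reveal all $z_{sl}$ with $s<t$ to the forecaster. The revealed data consist of $\xi_{t-1}$, whose law is fixed, and a remainder independent of it. Thus a forecast is an estimator, based on the remainder, of the function $\xi_{t-1}\mapsto S_t$ under squared $L^2$ loss. For two maps $\Theta$ and $\tilde\Theta$, these functions are at squared distance $(2a^2/\nu)\|\Theta-\tilde\Theta\|_{HS}^2$.

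For $S,\tilde S\succeq(1-a)I$, the Kullback–Leibler divergence between $N(0,S)$ and $N(0,\tilde S)$ is at most $\|S-\tilde S\|_F^2/\{2(1-a)^2\}$. By the chain rule, the divergence between the laws of the data up to day $2T$ is at most $CT\|\Theta-\tilde\Theta\|_{HS}^2$.

Fano's inequality (Tsybakov, 2009) states that, among $N\ge16$ hypotheses with pairwise divergences at most $\frac14\log N$, every test has average error at least $1/2$. Suppose we find $N\ge\max(16,e^{n/10})$ admissible maps whose pairwise squared distances lie between $c\zeta$ and $C\zeta$, with $T\zeta/n$ below a sufficiently small constant. Applying the inequality for each $t$, and averaging over $t$ and the hypotheses, gives
$$\inf\sup\mathcal R_T\ge c\zeta/r^2. \tag{A.15}$$

We construct two such families. Both use the following consequence of Hoeffding's inequality and greedy selection. If $n\ge28$, any set containing half of $\{-1,1\}^n$ contains at least $e^{n/8}/2\ge\max(16,e^{n/10})$ points with pairwise Hamming distances above $n/4$.

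*First family.* Let $n=\{m(m+1)/2\}^2$. Let $\Lambda_\omega$ be the map on $\mathbb S^m$ whose coefficients in an orthonormal basis are the signs $\omega$. For unit vectors $x,y$ and random $\omega$, the quantity $y'\Lambda_\omega(xx')y$ is a Rademacher sum of variance one.

Its largest absolute value over $x,y$ is at most four times its largest absolute value over a product of two $1/4$-nets, each of size at most $9^m$. A union bound shows that it is at most $C_2\sqrt m$ for at least half of all $\omega$. For these, put
$$\Theta_\omega(X)=\frac{\operatorname{tr}X}{2m}I+\gamma\Lambda_\omega(X),\qquad\gamma=\min\Big\{\frac1{2C_2m^{3/2}},\ \frac{c_1}{\sqrt T}\Big\}.$$
Then $0\le y'\Theta_\omega(xx')y\le1/m$ for all unit $x,y$. So $\Theta_\omega$ is positive and $\Theta_\omega(I),\Theta_\omega^*(I)\preceq I$.

The selected maps have pairwise squared distances between $\gamma^2n$ and $4\gamma^2n$. For small $c_1$, (A.15) gives the lower bound $c\min(1/r,\,r^2/T)$.

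*Second family.* Let $\ell=\lfloor m/2\rfloor$ and $L=\lceil C_3\sqrt T\rceil$, with $C_3\ge28$ large. If $L>\ell$, then $T^{-1/2}\le C/r$ and the first family suffices.

Otherwise let $n=L\ell^2$, and regard $\omega$ as $L$ sign matrices $\omega_k$ of size $\ell\times\ell$. With $J$ the cyclic shift of that size, put
$$N_k=\frac{\omega_k}{C_4\sqrt\ell},\qquad A_k=\operatorname{diag}(J^k,N_k,0_{m-2\ell}),\qquad\Theta_\omega(X)=\frac1L\sum_{k=1}^LA_kXA_k'.$$
For an absolute constant $C_4\ge1$, a net argument gives $\max_k\|N_k\|_2\le1$ with probability at least $3/4$. In that case $\Theta_\omega(I),\Theta_\omega^*(I)\preceq I$. Moreover,
$$E\|\Theta_\omega\|_{HS}^2\le L^{-2}\sum_{k,l}E\{\operatorname{tr}(A_k'A_l)\}^2\le5\ell^2/L .$$
So at least half of all $\omega$ are admissible and have $\|\Theta_\omega\|_{HS}^2\le20\ell^2/L$.

On the off-diagonal $\ell\times\ell$ block, $\Theta_\omega$ acts by $H\mapsto L^{-1}\sum_kJ^kHN_k'$. The $J^k$ are orthogonal in the Frobenius inner product. Hence two selected maps satisfy
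$$\|\Theta_\omega-\Theta_{\tilde\omega}\|_{HS}^2\ge\frac\ell{L^2}\sum_k\|N_k-\tilde N_k\|_F^2\ge\frac{\ell^2}{C_4^2L}.$$
We may thus take $\zeta=\ell^2/L$, for which $T\zeta/n=T/L^2\le C_3^{-2}$. Then (A.15) gives the lower bound $c/\sqrt T$. Together with the first family, this proves (c). $\square$

## References

Ball, K., Carlen, E. A., Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 463–482.

Blekherman, G. (2006). There are significantly more nonnegative polynomials than sums of squares. *Israel Journal of Mathematics* 153, 355–380.

Choi, M.-D. (1975a). Positive semidefinite biquadratic forms. *Linear Algebra and its Applications* 12, 95–100.

Choi, M.-D. (1975b). Completely positive linear maps on complex matrices. *Linear Algebra and its Applications* 10, 285–290.

Doherty, A. C., Parrilo, P. A., Spedalieri, F. M. (2004). Complete family of separability criteria. *Physical Review A* 69, 022308.

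Engle, R. F., Kroner, K. F. (1995). Multivariate simultaneous generalized ARCH. *Econometric Theory* 11, 122–150.

Golosnoy, V., Gribisch, B., Liesenfeld, R. (2012). The conditional autoregressive Wishart model for multivariate stock market volatility. *Journal of Econometrics* 167, 211–223.

Gouriéroux, C., Jasiak, J., Sufana, R. (2009). The Wishart autoregressive process of multivariate stochastic volatility. *Journal of Econometrics* 150, 167–181.

Gurvits, L., Barnum, H. (2002). Largest separable balls around the maximally mixed bipartite quantum state. *Physical Review A* 66, 062311.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kim, D., Song, X., Wang, Y. (2020). Unified discrete-time factor stochastic volatility and continuous-time Itô models for combining inference based on low-frequency and high-frequency. arXiv:2006.12039.

Klep, I., McCullough, S., Šivic, K., Zalar, A. (2019). There are many more positive maps than completely positive maps. *International Mathematics Research Notices* 2019, 3313–3375.

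Lancien, C., Winter, A. (2024). Approximating quantum channels by completely positive maps with small Kraus rank. *Quantum* 8, 1320.

Lasserre, J. B. (2011). A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization* 21, 864–885.

Scherrer, W., Ribarits, E. (2007). On the parametrization of multivariate GARCH models. *Econometric Theory* 23, 464–484.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4, 107–194.

Shen, K., Yao, J., Li, W. K. (2015). Forecasting high-dimensional realized volatility matrices using a factor model. arXiv:1504.03454.

Stelzer, R. (2008). On the relation between the vec and BEKK multivariate GARCH models. *Econometric Theory* 24, 1131–1136.

Szarek, S. J., Werner, E., Życzkowski, K. (2008). Geometry of sets of quantum maps: a generic positive map acting on a high-dimensional system is not completely positive. *Journal of Mathematical Physics* 49, 032113.

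Tao, M., Wang, Y., Yao, Q., Zou, J. (2011). Large volatility matrix inference via combining low-frequency and high-frequency approaches. *Journal of the American Statistical Association* 106, 1025–1040.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

Tsuda, K., Rätsch, G., Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research* 6, 995–1018.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Van Loan, C. F., Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*. Kluwer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhou, J., Jiang, F., Zhu, K., Li, W. K. (2019). Time series models for realized covariance matrices based on the matrix-F distribution. arXiv:1903.12077.
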